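\documentclass[journal]{IEEEtran}

\usepackage[noadjust]{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}_q}
\newcommand{\seq}[1]{\mathbf{#1}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\rmat}[1]{\tilde{\mathbf{#1}}}
\newcommand{\K}{\mathrm{K}}
\newcommand{\sow}{\mathrm{w}_2}
\newcommand{\sop}{\mathcal{S}}
\newcommand{\eqdef}{\triangleq}

\begin{document}

\title{A Counting Proof of the MacWilliams Identity for Second-Order Weight Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The second-order weight enumerator of two linear codes of the same length over a finite field determines that of their duals, by an identity of MacWilliams type due to Yang. A short counting proof of this identity is given for every finite field and every such pair of codes. It uses no character, trace map, dimension formula, or M\"obius inversion. Its only auxiliary object is the function on the field that equals $1$ at $0$, equals $-1$ at $1$, and vanishes elsewhere. Summation over a scalar orbit multiplies this function by an entry of the MacWilliams matrix, and the identity follows by using this fact once in each coordinate. The same function is then used to rederive the average second-order weight enumerator of a code with a $2$-good random parity-check matrix.
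\end{abstract}

\section{Introduction}\label{sec:Introduction}

\IEEEPARstart{T}{he} weight distribution of a linear code determines the weight distribution of its dual \cite{MacWilliams1963}. This theorem of MacWilliams has been extended to many statistics of codewords, including statistics of pairs and longer tuples \cite{MacWilliams1972, Kaplan2012}.

Let $\F$ be a finite field with $q$ elements. A pair of vectors in $\F^n$ can be read as a word of length $n$ over the alphabet $\F^2$. Its second-order weight, introduced by Yang \cite{Yang2011}, records how often each letter occurs, where letters that differ by a nonzero scalar factor are not distinguished. The main theorem of \cite{Yang2011} is a MacWilliams identity for this weight. It is used there to study regular low-density parity-check code ensembles and codes with random parity-check matrices, and it leads to the second moments of their weight distributions.

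Identities of this kind have been proved in three main ways. The first uses additive characters. This is the method of \cite{Yang2011}, and also of the general theories for Frobenius rings \cite{Wood1999} and for partitions of abelian groups \cite{Gluesing2013}. It gives the shortest earlier proof of Yang's identity that we know. The second counts the codewords of a code and of its dual inside suitable subspaces, relates the two counts by a dimension formula, and inverts the resulting equations. For the Hamming weight it goes back to \cite{MacWilliams1963}, and Tang \cite{Tang2025} has recently developed it for symmetrized enumerators over finite commutative Frobenius rings. The third counts vectors according to the value of an inner product. Chang and Wolf \cite{Chang1980} treated the Hamming weight in this way, by computing a probability of undetected error twice (see \cite{Honold1996, Bierbrauer2007} for other elementary accounts of the Hamming case). Honold and Landjev \cite{Honold2001} built a general theory over Frobenius rings in which a map with a homogeneity property takes the place of the character.\footnote{Our description of \cite{Honold2001} follows \cite[Sec.~1]{Gluesing2013}. We have not compared individual steps with the original, and we do not claim that formula \eqref{eq:Orbit} below has no counterpart there.} Yang notes that his identity can also be deduced from \cite{Wood1999, Honold2001}. It is natural to ask how much of this apparatus the identity needs.

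We show in this paper that two observations suffice. The nonzero multiples of a nonzero field element run once through all nonzero elements, and a nonzero linear form takes the values $0$ and $1$ equally often. Our proof belongs to the third family. The exchange of two summations is classical, and the idea of performing it without a character is due to the work just cited, of which \cite{Chang1980, Honold2001} are the closest. Our contribution is to reduce Yang's identity to the one-coordinate formula \eqref{eq:Orbit}. This formula produces the MacWilliams matrix and at the same time does the job of the multiplicative law of a character. No result from the literature is used in the proof.

Section~\ref{sec:Identity} proves the identity and compares the proof with earlier ones. Section~\ref{sec:Random} gives an application to random parity-check matrices, and Section~\ref{sec:Conclusion} sums up. The appendix is needed only for the application.

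We keep the notation of \cite{Yang2011}. Vectors are rows, $\F^*$ is the group of nonzero elements of $\F$, and $1\{\cdot\}$ is $1$ or $0$ according as the enclosed statement is true or false. A dot denotes the standard inner product. For a subset $V$ of a coordinate space over $\F$, the subspace of vectors orthogonal to all of $V$ is $V^\perp$. For tuples $\seq{x}$ and $\seq{i}$ with a common index set, $\seq{x}^{\seq{i}}$ stands for $\prod_S x_S^{i_S}$. Random matrices carry a tilde.

\section{The Second-Order MacWilliams Identity}\label{sec:Identity}

Let $\F^*$ act on $\F^2$ by scalar multiplication. We write $\overline{s}$ for the orbit of $s$ and $\sop$ for the set of orbits. Thus $\sop$ consists of $S_{00} \eqdef \{(0,0)\}$ and the $q+1$ lines through the origin, each with the origin removed.

We identify a pair $(\seq{u},\seq{v}) \in \F^n \times \F^n$ with the word $\seq{t} = (t_1,\ldots,t_n) \in (\F^2)^n$ whose letters are $t_i = (u_i,v_i)$. If $\seq{s}$ corresponds to $(\seq{u}',\seq{v}')$, then
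\[
\seq{s}\cdot\seq{t} = \sum_{i=1}^n s_i\cdot t_i = \seq{u}'\cdot\seq{u} + \seq{v}'\cdot\seq{v}.
\]
Taking $\seq{u}=\seq{0}$ or $\seq{v}=\seq{0}$ shows that $(U\times V)^\perp = U^\perp\times V^\perp$ for subspaces $U,V\subseteq\F^n$.

\begin{definition}[{\cite{Yang2011}}]
The \emph{second-order weight} of $\seq{t}$ is the tuple $\sow(\seq{t}) \eqdef (|\{i: t_i\in S\}|)_{S\in\sop}$. For $U,V\subseteq\F^n$, the \emph{second-order weight enumerator} is the polynomial
\[
W_{U,V}(\seq{x}) \eqdef \sum_{\seq{t}\in U\times V} \seq{x}^{\sow(\seq{t})}
= \sum_{\seq{t}\in U\times V} \prod_{i=1}^n x_{\overline{t_i}}
\]
in the indeterminates $\seq{x} = (x_S)_{S\in\sop}$.
\end{definition}

We can now state Yang's identity and give the whole of its proof.

\begin{theorem}[{\cite[Sec.~II]{Yang2011}}]\label{th:MacWilliams}
Let $U$ and $V$ be subspaces of $\F^n$. Then
\begin{equation}\label{eq:MacWilliams}
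W_{U^\perp,V^\perp}(\seq{x}) = \frac{1}{|U||V|}\, W_{U,V}(\seq{x}\mat{K})
\end{equation}
where $\mat{K} = (\K_{S,T})_{S,T\in\sop}$ has the entries
\begin{equation}\label{eq:K}
\K_{S,T} \eqdef
\begin{cases}
|S|, & T\subseteq S^\perp\\
-1, & T\not\subseteq S^\perp.
\end{cases}
\end{equation}
\end{theorem}

\begin{IEEEproof}
Define $\psi:\F\to\mathbb{Z}$ by
\[
\psi(a) \eqdef 1\{a=0\} - 1\{a=1\}.
\]
For all $a\in\F$, $t\in\F^2$, and $S\in\sop$,
\begin{equation}\label{eq:Orbit}
\sum_{s\in S}\psi(a+s\cdot t) = \K_{S,\overline{t}}\,\psi(a).
\end{equation}
Indeed, if $t\in S^\perp$, every term is $\psi(a)$. Otherwise $s\cdot t$ runs once through $\F^*$ as $s$ runs through $S$, and the sum is $\sum_{b\ne a}\psi(b) = -\psi(a)$.

Multiplying \eqref{eq:Orbit} by $x_S$ and adding over $S$ gives
\[
\sum_{s\in\F^2} x_{\overline{s}}\,\psi(a+s\cdot t) = (\seq{x}\mat{K})_{\overline{t}}\;\psi(a).
\]
Fix $\seq{t}\in(\F^2)^n$ and use this rule to sum out $s_n,\ldots,s_1$ in turn, taking $t=t_i$ and $a=\sum_{j<i}s_j\cdot t_j$ for the sum over $s_i$. Since $\psi(0)=1$, we get
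\begin{equation}\label{eq:Word}
\sum_{\seq{s}\in(\F^2)^n} \seq{x}^{\sow(\seq{s})}\,\psi(\seq{s}\cdot\seq{t}) = (\seq{x}\mat{K})^{\sow(\seq{t})}.
\end{equation}

Finally, every subspace $C$ of a coordinate space satisfies
\begin{equation}\label{eq:Balance}
\sum_{\seq{t}\in C}\psi(\seq{s}\cdot\seq{t}) = |C|\,1\{\seq{s}\in C^\perp\}.
\end{equation}
For $\seq{s}\in C^\perp$ all terms are $1$. Otherwise some $\seq{t}^*\in C$ has $\seq{s}\cdot\seq{t}^*=1$, and translation by $\seq{t}^*$ matches the terms $1$ bijectively with the terms $-1$. Hence adding \eqref{eq:Word} over $\seq{t}\in C=U\times V$ gives $|U||V|\,W_{U^\perp,V^\perp}(\seq{x})$ on the left and $W_{U,V}(\seq{x}\mat{K})$ on the right.
\end{IEEEproof}

The case $a=0$ of \eqref{eq:Orbit} also explains the matrix: $\K_{S,\overline{t}}$ is the number of solutions $s\in S$ of $s\cdot t=0$ minus the number of solutions of $s\cdot t=1$.

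\begin{example}
Let $q=3$ and $S=\{(1,1),(2,2)\}$. For $t=(1,2)$ the products $s\cdot t$ are $0$ and $0$, so $\K_{S,\overline{t}}=2-0=2$. For $t=(1,0)$ they are $1$ and $2$, so $\K_{S,\overline{t}}=0-1=-1$.
\end{example}

\begin{remark}
The character proof has four ingredients:
\begin{enumerate}
\item the construction of a nontrivial additive character, which in \cite{Yang2011} rests on the surjectivity of the trace onto the prime field and on complex roots of unity;
\item the orthogonality relation for this character on a subspace;
\item the factorization of a character sum over the coordinates, by the multiplicative law;
\item the evaluation of the character sum over each orbit.
\end{enumerate}
In the proof above, the first ingredient disappears. We use neither the prime field nor the fact that $q$ is a prime power. The second becomes the matching in \eqref{eq:Balance}. The third and fourth are both supplied by \eqref{eq:Orbit}, which holds for any function whose values add up to zero. So the multiplicative law, which is the reason for constructing a character, is not needed. For $q=2$ the function $\psi$ happens to be the nontrivial character, and the two proofs are essentially the same. For $q>2$ it has zeros and is not a character.
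\end{remark}

\begin{remark}
A proof along the lines of \cite{Tang2025} would also avoid characters, but it takes more steps. One has to expand both enumerators in new variables, so that the coefficients count codewords in products of subspaces. One then proves a duality formula for these counts, inverts the incidence matrix of a poset, and identifies the resulting product of matrices with $\mat{K}$. Our proof stays in the original variables and does not even use $|U||U^\perp|=q^n$. A deduction from a general theorem such as those of \cite{Wood1999, Honold2001, Gluesing2013} requires the proof of that theorem, a check that the second-order weight meets its hypotheses, and the computation of $\mat{K}$. These theories do cover alphabets other than fields, which we do not consider.
\end{remark}

\begin{remark}
The proof does not use the dimension of the alphabet $\F^2$, and it handles each coordinate separately. Let $k\ge1$, let $\sop$ be the set of scalar orbits in $\F^k$, and define $\mat{K}$ by \eqref{eq:K}. With a separate tuple $\seq{x}^{(i)}$ of indeterminates for each coordinate, the same lines give
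\[
\sum_{\seq{s}\in C^\perp}\prod_{i=1}^n x^{(i)}_{\overline{s_i}}
= \frac{1}{|C|}\sum_{\seq{t}\in C}\prod_{i=1}^n (\seq{x}^{(i)}\mat{K})_{\overline{t_i}}
\]
for every subspace $C\subseteq(\F^k)^n$. This is an instance of the known identities for product partitions \cite{Gluesing2013}.
\end{remark}

\section{Application to Random Parity-Check Matrices}\label{sec:Random}

Let $m,n\ge2$. Following \cite{Yang2011}, we call a random $m\times n$ matrix $\rmat{A}$ over $\F$ \emph{$2$-good} if $(\seq{a}\rmat{A},\seq{b}\rmat{A})$ is uniform on $\F^n\times\F^n$ whenever $\seq{a},\seq{b}\in\F^m$ are linearly independent. Yang finds the average enumerator of the kernel of such a matrix by treating its row space first and then applying \eqref{eq:MacWilliams}. The function $\psi$ gives the result directly.

\begin{theorem}[{\cite[Sec.~IV]{Yang2011}}]\label{th:Random}
Let $\rmat{A}$ be a $2$-good random $m\times n$ matrix with $m,n\ge2$, and let $\mathcal{C}\eqdef\{\seq{v}\in\F^n:\rmat{A}\seq{v}^T=\seq{0}\}$. Then
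\begin{align*}
E[W_{\mathcal{C},\mathcal{C}}(\seq{x})]
&= \frac{(q^m-1)(q^m-q)}{q^{2m}}\,x_{S_{00}}^n\\
&\quad + \frac{q^m-1}{q^{2m}}\,L(\seq{x}) + \frac{1}{q^{2m}}\,M(\seq{x})
\end{align*}
where
\begin{align*}
L(\seq{x}) &\eqdef \sum_{S\ne S_{00}}\bigl(x_{S_{00}}+(q-1)x_S\bigr)^n\\
M(\seq{x}) &\eqdef \Bigl(x_{S_{00}}+(q-1)\sum_{S\ne S_{00}}x_S\Bigr)^n.
\end{align*}
\end{theorem}

\begin{IEEEproof}
Suppose that the pair $(\seq{u},\seq{v})$ has rank $r\in\{1,2\}$, and let $\seq{w}_1,\ldots,\seq{w}_r$ be a basis of its span. By \eqref{eq:Balance} with $C=(\F^m)^r$,
\[
1\{\seq{u},\seq{v}\in\mathcal{C}\}
= q^{-mr}\sum_{\seq{a}_1,\ldots,\seq{a}_r\in\F^m}
\psi\Bigl(\sum_{j=1}^r \seq{a}_j\rmat{A}\seq{w}_j^T\Bigr).
\]
The term with all $\seq{a}_j=\seq{0}$ is $1$, and every other term has mean zero by Lemma~\ref{le:Uniform}. Thus $P\{\seq{u},\seq{v}\in\mathcal{C}\}=q^{-mr}$.

The pair of rank $0$ always lies in $\mathcal{C}\times\mathcal{C}$ and contributes $x_{S_{00}}^n$. A nonzero pair has rank $1$ exactly when all its letters lie on one line through the origin, and that line is then unique. So the pairs of rank $1$ are enumerated by $L-(q+1)x_{S_{00}}^n$. Since $M$ enumerates all pairs, those of rank $2$ are enumerated by $M-L+qx_{S_{00}}^n$. Adding the three contributions with the weights $1$, $q^{-m}$, and $q^{-2m}$ gives the formula.
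\end{IEEEproof}

\section{Conclusion}\label{sec:Conclusion}

We proved Yang's MacWilliams identity for any two linear codes of the same length over a finite field, by comparing how often an inner product equals $0$ with how often it equals $1$. The argument consists of one summation rule, applied in each coordinate, and one matching. The same count gave the average second-order weight enumerator of a code with a $2$-good random parity-check matrix.

\appendices
\section{A Lemma for the Proof of Theorem~\ref{th:Random}}

\begin{lemma}\label{le:Uniform}
Let $\rmat{A}$ be a $2$-good random $m\times n$ matrix with $m,n\ge2$, and let $r\in\{1,2\}$. If $\seq{w}_1,\ldots,\seq{w}_r\in\F^n$ are linearly independent and $\seq{a}_1,\ldots,\seq{a}_r\in\F^m$ are not all zero, then $\sum_{j=1}^r\seq{a}_j\rmat{A}\seq{w}_j^T$ is uniform on $\F$.
\end{lemma}

\begin{IEEEproof}
It suffices to write the sum as a nonzero linear form in a uniform random vector. If $r=2$ and $\seq{a}_1,\seq{a}_2$ are linearly independent, take the vector $(\seq{a}_1\rmat{A},\seq{a}_2\rmat{A})$.

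Otherwise $\seq{a}_j=\alpha_j\seq{e}$ for some $\seq{e}\ne\seq{0}$ and scalars $\alpha_j$ that are not all zero. The sum is then $(\seq{e}\rmat{A})\cdot\sum_j\alpha_j\seq{w}_j$. The second factor is nonzero by the independence of the $\seq{w}_j$. The first is uniform, because $m\ge2$ allows $\seq{e}$ to be extended to a linearly independent pair.
\end{IEEEproof}

\end{document}
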